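# An Elementary Proof of the Blair–Jeroslow Characterization of Pre-multiplied Mixed-Integer Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Blair and Jeroslow showed that, for rational data, the value functions of pre-multiplied mixed-integer programs coincide, on feasible right-hand sides, with the mixed Gomory functions. We give a short proof that assumes only Fourier–Motzkin elimination and Bézout's identity. The pure-integer theorem on which the original proof rests is proved along the way, without Chvátal closures, Hilbert bases, total dual integrality or proximity theorems. A single lemma on bounded search yields both the feasibility test and the formula for the optimal value.

---

A pre-multiplied mixed-integer program has the form

$$
(\mathrm{PMIP}_v)\qquad
\begin{array}{ll}
\inf & cx+dy\\
\text{subject to} & Ax+By=Cv\\
& x,y\ge 0,\quad x\text{ integer.}
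\end{array}
$$

The data $A,B,C,c,d$ are fixed and rational, and $v$ ranges over $\mathbb R^m$, with $m\ge1$. The choice $C=I$ gives an ordinary mixed-integer program. The infimum, regarded as a function $z(v)$, is the *value function*. It is $+\infty$ at infeasible $v$, and may be $-\infty$. All our arguments remain valid if $v$ and the continuous variables are restricted to be rational.

The main theorem of Blair and Jeroslow [4, Theorem 6.6] characterizes these functions inductively. Start from the rational linear forms, and close under non-negative rational combinations, maxima, rounding up and infimal convolution. Every function so obtained is the value function of a program that is feasible for all $v$. Conversely, every value function agrees with such a function at all feasible $v$.

The proof in [4] imports three results: the characterization of pure-integer value functions and feasible sets [5], a theorem extending value functions to finite ones [3], and Meyer's theorem that optima are attained [10]. Most of the difficulty lies in the first, which is proved in [5] by a cutting-plane argument.

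The simplest route to that result known to us has three stages. Chvátal [6] and Schrijver [11] show that a rational polyhedron has finite Chvátal rank. Cook, Gerards, Schrijver and Tardos [8] bound the rank independently of the right-hand side, a step later shortened by Gerards [9]. Hilbert bases and total dual integrality then turn the successive closures into formulas [12, Corollary 23.4b]. Basu, Martin, Ryan and Wang [1] follow this route for real right-hand sides. Blair [2] gives a different closed form for mixed-integer value functions.

The present proof uses none of these results. Its main observation is that, for an integer-valued Gomory function $f$, a Gomory function $G\ge 0$ and large $K$, the update

$$
f(v)\ \longmapsto\ \bigl\lceil f(v)+G(v,f(v))/K\bigr\rceil
$$

produces another Gomory function. Started below the least integer root of $G(v,\cdot)$, the update advances toward that root and never passes it.

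Several ideas are borrowed. Lemma 3.1 is a functional form of the device by which Chvátal and Schrijver lift a cut from a face. Advancing a bound one unit at a time also comes from their proofs, and Cook, Coullard and Turán [7] combine this with a bound on width to prove infeasibility. The decomposition in Lemma 5.2 goes back to [5]. Proposition 2.4, the use of a tight constraint to obtain a finite minimum, and the passage from minima to infimal convolutions follow [4]. All of these are proved here in the form needed. Our contribution is to work with the functions directly, through Lemma 3.2, the equivalence (4.3) and the extension argument of Lemma 5.3.

Section 2 gives the definitions and the easy direction of the theorem. Section 3 proves the search lemma. Section 4 applies it to feasibility. Section 5 applies it to optimal values and completes the proof. We do not treat the separate question, studied in [4, Section 5], of which Gomory functions test feasibility when $C=I$.

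## 2. Definitions and Elementary Facts

**A. Gomory functions.** The *Gomory functions* form the smallest class that contains the rational linear forms and is closed under

$$
\alpha F_1+\beta F_2\quad(\alpha,\beta\ge0\text{ rational}),\qquad \max\{F_1,F_2\},\qquad \lceil F_1\rceil .
$$

An immediate induction shows that they are finite, vanish at $0$, and are subadditive: $F(v+v')\le F(v)+F(v')$. They remain Gomory functions after a rational linear substitution of variables.

The *mixed Gomory functions* are obtained by also allowing the operation

$$
\operatorname{infcon}\{F_1,\dots,F_N\}(v)=\inf\{F_1(v^1)+\dots+F_N(v^N)\mid v^1+\dots+v^N=v\},
$$

which can be built up from the case $N=2$. They take values in $\mathbb R\cup\{-\infty\}$. We set $0\cdot(-\infty)=0$ and $\lceil-\infty\rceil=-\infty$.

**B. Representable sets.** Fourier–Motzkin elimination will be used in the following form [12, §12.2].

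**Theorem 2.1:** For every rational matrix $B$ there is a non-negative rational matrix $\Theta$ such that, for all $w$, the system $By\ge w$ has a real solution if and only if $\Theta w\le0$.

A set is *representable* if it has the form

$$
\{v\mid Ax+By\ge Cv\text{ for some integer }x\text{ and real }y\}
$$

with $A,B,C$ rational. Splitting free variables and adding slacks shows that these are exactly the sets of feasible $v$ of the programs $(\mathrm{PMIP}_v)$. Representability is preserved by intersection, by rational linear substitution, and by existential quantification of real or integer variables. Theorem 2.1 eliminates $y$, so every representable set can be written as

$$
\{v\mid A'x\ge C'v\text{ for some integer }x\}. \tag{2.1}
$$

**C. Value functions.** For a representable set $E\subseteq\mathbb R^m\times\mathbb R$, put

$$
z_E(v)=\inf\{t\mid (v,t)\in E\}.
$$

**Lemma 2.2:** There are a positive integer $D$ and rational vectors $\lambda^1,\dots,\lambda^N$ with the following property. Whenever $z_E(v)$ is finite, the infimum is attained and $Dz_E(v)-\lambda^iv$ is an integer for some $i$.

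*Proof:* By (2.1), $(v,t)\in E$ if and only if some integer $x$ satisfies a fixed system

$$
a_ix+\beta_it\ge\lambda^iv,\qquad i=1,\dots,N.
$$

Scale the rows so that each $\beta_i$ is $0$ or $\pm1$, and then multiply them all by a common denominator $D$. Now the $a_i$ are integer vectors and $\beta_i\in\{0,\pm D\}$.

Fix $v$ with $z_E(v)$ finite. For each integer $x$, the admissible $t$ form a closed interval. If it is non-empty, its left endpoint satisfies $Dt=\lambda^iv-a_ix$ for some $i$. These endpoints lie in finitely many arithmetic progressions, so their infimum is one of them. Q.E.D.

**Proposition 2.3:** The value functions are exactly the functions $z_E$. Every value function $z$ has a representable epigraph $\{(v,t)\mid t\ge z(v)\}$, and is subadditive on $\{v\mid z(v)<+\infty\}$.

*Proof:* Given a program, let $E$ consist of the pairs $(v,t)$ for which some feasible solution costs at most $t$. Given $E$, take the program that minimizes $t$ subject to the system defining $E$. By Lemma 2.2, the epigraph of $z_E$ is

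$$
\{(v,t)\mid (v,t')\in E\text{ for some }t'\le t\},
$$

which is representable. Subadditivity holds because $E$ is closed under addition. Q.E.D.

**Proposition 2.4:** Every mixed Gomory function is a value function.

*Proof:* We use induction, the case of linear forms being clear. If $F_1$ and $F_2$ are value functions, conditions of the form $t_i\ge F_i(\cdot)$ are representable. Each function on the left below is the infimum of $t$ subject to the conditions on its right, so Proposition 2.3 applies.

$$
\begin{array}{ll}
\alpha F_1+\beta F_2: & t\ge\alpha t_1+\beta t_2,\quad t_1\ge F_1(v),\quad t_2\ge F_2(v);\\
\max\{F_1,F_2\}: & t\ge F_1(v),\quad t\ge F_2(v);\\
\lceil F_1\rceil: & t\ge t_1\ge F_1(v),\quad t_1\text{ integer};\\
\operatorname{infcon}\{F_1,F_2\}: & t\ge t_1+t_2,\quad t_1\ge F_1(w),\quad t_2\ge F_2(v-w).
\end{array}
$$

Q.E.D.

## 3. Gomory Functions Can Carry Out a Bounded Search

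A composition of Gomory functions need not be a Gomory function, since the outer function may have negative coefficients. When the inner function is integer-valued, this is easily repaired. Below, $t$ is a scalar.

**Lemma 3.1:** Let $G(v,t)$ be a Gomory function and $f(v)$ an integer-valued Gomory function. Then $G(v,f(v))+Kf(v)$ is a Gomory function for all sufficiently large rational $K$.

*Proof:* If one $K$ works, so does every larger rational $K$. We find one by induction on the formation of $G$.

- For $G=\lambda v+\alpha t$, take $K=-\alpha$.
- If $K_1,K_2$ work for $G_1,G_2$, then $\alpha K_1+\beta K_2$ works for $\alpha G_1+\beta G_2$, and $\max\{K_1,K_2\}$ works for $\max\{G_1,G_2\}$.
- Any integer $K$ that works for $G_1$ also works for $\lceil G_1\rceil$, because $\lceil G_1(v,f(v))\rceil+Kf(v)=\lceil G_1(v,f(v))+Kf(v)\rceil$.

Q.E.D.

**Lemma 3.2:** Let $G(v,t)$ be a Gomory function, and put

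$$
\tau(v)=\inf\{t\in\mathbb Z\mid G(v,t)\le0\},
$$

which is $+\infty$ if there is no such $t$. Let $f$ be an integer-valued Gomory function with $f\le\tau$. Then for every integer $k\ge0$ there is an integer-valued Gomory function $f_k$ with

$$
\min\{\tau,\,f+k\}\ \le\ f_k\ \le\ \tau. \tag{3.1}
$$

*Proof:* Replacing $G$ by $\max\{G,0\}$, we may assume $G\ge0$. Let $f_0=f$. Given $f_k$, choose a positive rational $K\ge G(0,-1)$ so large that Lemma 3.1 applies to $G$ and $f_k$. Then

$$
f_{k+1}(v)=\bigl\lceil f_k(v)+G(v,f_k(v))/K\bigr\rceil
$$

is an integer-valued Gomory function.

Fix $v$, and write $f_k,f_{k+1},\tau$ for the values at $v$. If $f_k=\tau$, then $G(v,f_k)=0$, so $f_{k+1}=\tau$. If $f_k<\tau$, then $G(v,f_k)>0$, so $f_{k+1}\ge f_k+1$. It remains to check, in this case, that $f_{k+1}\le\tau$ when $\tau$ is finite. Since $\tau-f_k$ is a positive integer, subadditivity gives

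$$
G(v,f_k)\le G(v,\tau)+(\tau-f_k)\,G(0,-1)\le K(\tau-f_k).
$$

Thus $f_k+G(v,f_k)/K$ is at most the integer $\tau$, and so is its ceiling. Now (3.1) follows by induction on $k$. Q.E.D.

## 4. Gomory Functions Test Feasibility

We use the search to raise each right-hand side without losing any integer solution. If there are no integer solutions, the right-hand sides rise so far that the real solutions disappear as well.

**Theorem 4.1:** For every rational matrix $A$ there is a Gomory function $G$ such that, for all $b$, the system $Ax\ge b$ has an integer solution if and only if $G(b)\le0$.

*Proof:* We use induction on the number of non-zero rows of $A$. When there are none, the argument below makes no appeal to the induction hypothesis. After scaling the rows of $A$ and the coordinates of $b$ by positive rationals, we may assume that each non-zero row $a_i$ consists of relatively prime integers. Fix an integer $k$ with $k\ge\|a_i\|_1$ for all $i$.

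Consider a non-zero row $a_i$. Choose an integer vector $x^i$ with $a_ix^i=1$, and put $u=Ax^i$ and $A'=A-ua_i$. Row $i$ of $A'$ is zero, and every zero row of $A$ remains zero in $A'$. Hence the theorem holds for $A'$, with some Gomory function $G'$.

For every integer $t$,

$$
\exists x\in\mathbb Z^n:\ Ax\ge b,\ a_ix=t
\quad\Longleftrightarrow\quad
\exists x\in\mathbb Z^n:\ A'x\ge b-tu. \tag{4.1}
$$

Indeed, a solution on the left is a solution on the right. If $x$ is a solution on the right, then $x+(t-a_ix)x^i$ is a solution on the left.

By (4.1), the infimum of the integers $t$ with $G'(b-tu)\le0$ is

$$
\tau_i(b)=\inf\{a_ix\mid Ax\ge b,\ x\text{ integer}\}\ \ge\ \lceil b_i\rceil .
$$

Lemma 3.2, started from $\lceil b_i\rceil$, therefore gives a Gomory function $g_i$ with

$$
\min\{\tau_i(b),\,b_i+k\}\le g_i(b)\le\tau_i(b). \tag{4.2}
$$

For each zero row put $g_i(b)=b_i$, and let $g(b)$ be the vector with components $g_i(b)$. We claim that

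$$
Ax\ge b\text{ has an integer solution}\quad\Longleftrightarrow\quad Ay\ge g(b)\text{ has a real solution.} \tag{4.3}
$$

An integer solution of $Ax\ge b$ satisfies $Ax\ge g(b)$, by the upper bound in (4.2). Conversely, suppose that $Ay\ge g(b)$ but that $Ax\ge b$ has no integer solution. Then every $\tau_i(b)$ is $+\infty$, so (4.2) gives $a_iy\ge b_i+k$ for every non-zero row. Rounding down the coordinates of $y$ changes each $a_iy$ by at most $k$, and does not affect the zero rows. It thus produces an integer solution of $Ax\ge b$, a contradiction.

By Theorem 2.1, the right side of (4.3) is equivalent to $\Theta g(b)\le0$ for a non-negative rational matrix $\Theta$. Let $G(b)$ be the maximum of $0$ and the components of $\Theta g(b)$. This is a Gomory function. Q.E.D.

**Corollary 4.2:** Every representable set has the form $\{v\mid G(v)\le0\}$ for a Gomory function $G$.

*Proof:* Write the set as in (2.1), apply Theorem 4.1 to $A'$, and substitute $b=C'v$. Q.E.D.

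## 5. Value Functions are Mixed Gomory Functions

The following statement contains Theorem 6.6 of [4], together with Theorems 6.5 and 6.13 and the first assertion of Theorem 6.1 there. As always, the data of the programs are rational.

**Theorem 5.1:**

(a) For any mixed Gomory functions $F$ and $G$, some program $(\mathrm{PMIP}_v)$ is feasible exactly when $G(v)\le0$, and has value $F(v)$ at all such $v$. In particular, $F$ is the value function of a program that is feasible for every $v$.

(b) For every program $(\mathrm{PMIP}_v)$ there is a Gomory function $G$ such that the program is feasible exactly when $G(v)\le0$.

(c) The value function $z$ of every program $(\mathrm{PMIP}_v)$ agrees with a mixed Gomory function $F$ at all feasible $v$. If $z(0)>-\infty$, then $F$ can be chosen subadditive on $\mathbb R^m$ and of the form

$$
F=\min\{F_1,\dots,F_N\}=\operatorname{infcon}\{F_1,\dots,F_N\},
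$$

where the $F_i$ are Gomory functions.

For (c), the search needs a starting point within bounded distance of its target. The first two lemmas below supply one. Call a function $p$ *periodic* if there is a positive integer $q$ such that $p(w+qh)=p(w)$ for all $w$ and all integer vectors $h$.

**Lemma 5.2:** Every Gomory function is a maximum of finitely many Gomory functions of the form $\ell+p$, where $\ell$ is a rational linear form and $p$ is non-negative, bounded and periodic.

*Proof:* Linear forms have this shape, and non-negative rational combinations preserve it. So do ceilings: replace the period $q$ by a multiple for which every $\ell(qh)$ is an integer. Then $\lceil\ell+p\rceil-\ell$ is periodic and lies between $p$ and $p+1$. Finally, maxima can be moved outside both operations, since

$$
\bigl\lceil\max_iH_i\bigr\rceil=\max_i\lceil H_i\rceil,\qquad
\alpha\max_iH_i+\beta\max_jH'_j=\max_{i,j}\,(\alpha H_i+\beta H'_j).
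$$

Q.E.D.

**Lemma 5.3:** Let $z$ be a value function with $z(0)>-\infty$. There are a value function $\bar z$, a Gomory function $P$ and a constant $\kappa$ such that $\bar z(v)=z(v)$ whenever $z(v)<+\infty$, and

$$
P\le\bar z\le P+\kappa\quad\text{on }\mathbb R^m. \tag{5.1}
$$

*Proof:* We have $z(0)\le0$ and $z(0)\le2z(0)$, so $z(0)=0$. By Proposition 2.3, Corollary 4.2 and Lemma 5.2, there are finitely many Gomory functions

$$
H_j(v,t)=\mu^jv-\alpha_jt+p_j(v,t),
$$

with each $p_j$ non-negative, bounded and periodic, such that

$$
t\ge z(v)\quad\Longleftrightarrow\quad H_j(v,t)\le0\ \text{ for all }j. \tag{5.2}
$$

In particular, $H_j(0,s)\le0$ for all $s\ge0$. Hence $\alpha_j\ge0$, and by subadditivity $H_j$ is non-increasing in $t$.

If $\alpha_j=0$, then $H_j$ is both monotone and periodic in $t$, so it does not depend on $t$. At any $v$ with $z(v)<+\infty$, such an $H_j$ is non-positive for all $t$ and can be omitted from (5.2). The set $J=\{j\mid\alpha_j>0\}$ is non-empty, for otherwise $z(0)=-\infty$. Define

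$$
\bar z(v)=\inf\{t\mid H_j(v,t)\le0\text{ for all }j\in J\}.
$$

Then $\bar z=z$ wherever $z<+\infty$, and $\bar z$ is a value function by Propositions 2.3 and 2.4.

Put $P(v)=\max_{j\in J}\mu^jv/\alpha_j$ and $\kappa=\max_{j\in J}(\sup p_j)/\alpha_j$. If $t<P(v)$, then $H_j(v,t)>0$ for some $j\in J$. If $t\ge P(v)+\kappa$, then $H_j(v,t)\le0$ for all $j\in J$. This proves (5.1). Q.E.D.

**Lemma 5.4:** With $\bar z$ as in Lemma 5.3, the function $\tau(v)=\lceil D\bar z(v)-\lambda v\rceil$ is a Gomory function for every positive integer $D$ and rational vector $\lambda$.

*Proof:* By Proposition 2.3 and Corollary 4.2, there is a Gomory function $G$ with $G(v,t)\le0$ exactly when $t\ge\bar z(v)$. Then $\tau(v)$ is the least integer $s$ with $G\bigl(v,(\lambda v+s)/D\bigr)\le0$. Put $f(v)=\lceil DP(v)-\lambda v\rceil$ and $k=\lceil D\kappa\rceil$. By (5.1), $f\le\tau\le f+k$, so Lemma 3.2 gives $f_k=\tau$. Q.E.D.

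*Proof of Theorem 5.1:* For (a), minimize $t$ subject to $t\ge F(v)$ and $0\ge G(v)$. Both conditions are representable by Propositions 2.3 and 2.4. Taking $G=0$ gives the last assertion of (a). Part (b) is Corollary 4.2.

For (c), suppose first that $z(0)=-\infty$. By subadditivity, $z(v)=-\infty$ at every feasible $v$. The constant $-\infty$ is a mixed Gomory function, being the infimal convolution of any two distinct rational linear forms.

Now suppose that $z(0)>-\infty$. Take $\bar z$ from Lemma 5.3, and apply Lemma 2.2 to its epigraph to obtain $D$ and $\lambda^1,\dots,\lambda^N$. By Lemma 5.4, each

$$
F_i(v)=\frac1D\Bigl(\lambda^iv+\bigl\lceil D\bar z(v)-\lambda^iv\bigr\rceil\Bigr)
$$

is a Gomory function. We have $F_i(v)\ge\bar z(v)$, with equality when $D\bar z(v)-\lambda^iv$ is an integer. For every $v$ this happens for some $i$, so $\bar z=\min_iF_i$.

The finite value function $\bar z$ is subadditive on $\mathbb R^m$. Hence, whenever $v=v^1+\dots+v^N$,

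$$
\bar z(v)\le\sum_i\bar z(v^i)\le\sum_iF_i(v^i). \tag{5.3}
$$

Equality holds if we take $v^i=v$ for an index with $F_i(v)=\bar z(v)$, and set the other summands to $0$. Thus $\bar z=\operatorname{infcon}\{F_1,\dots,F_N\}$, and $F=\bar z$ has all the required properties. Q.E.D.

Theorem 6.9 of [4] and the value formula of [5] for pure-integer programs now follow at once.

**Corollary 5.5:** A function $F$ is a mixed Gomory function with $F(0)>-\infty$ if and only if it is subadditive and is a minimum of finitely many Gomory functions.

*Proof:* For "only if", apply (a) and then (c). For "if", the argument at (5.3) shows that a subadditive minimum of Gomory functions is their infimal convolution. Its value at $0$ is $0$. Q.E.D.

**Corollary 5.6:** If $d=0$ and $z(0)>-\infty$, then $z$ agrees with a single Gomory function at all feasible $v$.

*Proof:* Let $D$ be a common denominator of the entries of $c$. At feasible $v$, the number $Dz(v)$ is an integer, so $z(v)=\lceil D\bar z(v)\rceil/D$. Apply Lemma 5.4 with $\lambda=0$. Q.E.D.
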